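# The Speed Limit of Monotonic Policy Improvement with Soft Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft policy updates are popular in Reinforcement Learning because they can guarantee monotonic improvement. Efroni, Dalal, Scherrer and Mannor showed that this guarantee fails for multiple-step greedy policies unless the stepsize is large. We ask whether a better use of lookahead could be soft, monotone and fast: how many small updates are needed to approach the optimal policy without losing performance, *when the optimal policy is already known*? For effective horizon $H$ and relative accuracy $\epsilon$, the worst-case answer is $(1+o(1))\,\Lambda H\log(1/\epsilon)/\log H$. The constant $\Lambda$ is explicit, and behaves as $\pi^2/(6\alpha)$ for mixture updates with a small stepsize $\alpha$. Without the improvement requirement, the dependence on $H$ is logarithmic. The lower bound applies to every algorithm. The upper bound improves the best known guarantees by a factor of order $\log H$ and is attained by a cautious update toward a fixed target.

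## 1 Introduction

Many Reinforcement Learning (RL) algorithms change their policy in small steps and certify that each step does no harm [5, 7, 10]. With exact values, mixing in the 1-step greedy policy with stepsize $\alpha$ contracts the distance to optimality by $1-\alpha(1-\gamma)$ [1, Theorem 1(b)]. Thus about $(H/\alpha)\log(1/\epsilon)$ updates suffice, where $H\approx 1/(1-\gamma)$. Deep lookahead removes the factor $H$ when updates are hard [2], or when mirror descent stepsizes may grow [8]. For soft updates, Efroni et al. [3] found an obstruction: mixing in the $\kappa$-greedy policy is an improvement in all MDPs only if $\alpha\ge\kappa$. They restored improvement with a cautious operator, which accepts a lookahead action only where its advantage is nonnegative.

Does this obstruction belong to the $\kappa$-greedy family, or to monotonic improvement itself? To find out, we give the algorithm the whole model and unlimited computation. We require only that its steps be small and that performance not drop. We determine the worst-case number of updates, including its leading constant, for mixture updates and for per-state trust regions (Section 4). A variant of the cautious operator attains it (Section 5). We also study the effect of tolerating small losses (Section 6).

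The closest lower bound we know is that of Johnson et al. [4, Theorem 4.2]. Using a chain MDP, they show that methods driven by the current greedy action cannot beat the rate $\gamma^k$. We use a chain of the same kind, but their argument does not cover methods with lookahead, and our algorithm does beat $\gamma^k$. Zeng et al. [11] connect any two policies by a continuous path whose return stays above the smaller of their returns. We ask how short a discrete path of this kind can be. A deterministic analogue is the number of rounds needed for loop-free routing updates [6].

## 2 Preliminaries

Consider a Markov Decision Process (MDP) $(\mathcal S,\mathcal A,P,r,\gamma)$ with finite state and action sets and $\gamma\in(0,1)$ [9]. Policies are stationary and may be randomized. The value $v^\pi$ is the fixed point of $T^\pi v=r^\pi+\gamma P^\pi v$. An optimal policy is denoted by $\pi^*$ and its value by $v^*$. Vector inequalities are component-wise, and $T^\pi v\ge v$ implies $v^\pi\ge v$. Given an initial policy $\pi_0$, we write

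$$H=\frac1{\log(1/\gamma)},\qquad \Delta=\|v^*-v^{\pi_0}\|_\infty .$$

A $\kappa$-greedy policy with respect to $v$ attains $T_\kappa v=\max_\pi(I-\kappa\gamma P^\pi)^{-1}(r^\pi+(1-\kappa)\gamma P^\pi v)$. The operator $T_\kappa$ contracts toward $v^*$ with coefficient $\xi_\kappa=\gamma(1-\kappa)/(1-\gamma\kappa)$, and $\kappa=1$ gives an optimal policy [2].

## 3 Step Rules and Monotone Paths

We treat several notions of a small update at once.

**Definition 1 (Step rule).** A step rule specifies, for every finite set, a nonempty closed set of *allowed* pairs $(\rho,\rho')$ of distributions on it. It must respect data processing: if $(\rho,\rho')$ is allowed, so is $(\rho W,\rho'W)$ for every stochastic matrix $W$ into any finite set.

Let $F(x)$ be the largest $y$ such that the Bernoulli pair $(\mathrm{Ber}(x),\mathrm{Ber}(y))$ is allowed. The *stepsize* of the rule is $\alpha=F(0)$, and we assume $0<\alpha<1$. Set

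$$p_0=0,\qquad p_{j+1}=F(p_j),\qquad \Lambda=\sum_{j\ge1}\log\frac1{p_j}.$$

Thus $p_j$ is the largest probability that an unused action can acquire in $j$ updates. There are three main examples.

- The *mixture rule* of [3, 5] allows $\rho'=(1-\alpha)\rho+\alpha\bar\rho$ for any distribution $\bar\rho$. Here $p_j=1-(1-\alpha)^j$.
- The total variation ball of radius $\alpha$ has $p_j=\min\{1,j\alpha\}$, so $\alpha\Lambda\to1$ as $\alpha\to0$.
- The trust region $\mathrm{KL}(\rho\|\rho')\le\delta$ has stepsize $\alpha=1-e^{-\delta}$.

The next lemma collects what we need about step rules (see Appendix A).

**Lemma 1.** *Every step rule has the following properties.*

1. *$F$ is nondecreasing and continuous at $0$. For $x,\theta\in[0,1]$, we have $1-F(x)\le(1-\alpha)(1-x)$ and $F(\theta x)\ge\theta F(x)$.*
2. *An allowed step raises the probability of an action from $x$ to at most $F(x)$. For any $\rho,\bar\rho$ and $j\ge0$, the step from $(1-p_j)\rho+p_j\bar\rho$ to $(1-p_{j+1})\rho+p_{j+1}\bar\rho$ is allowed.*
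3. *$\Lambda\le\frac{\pi^2}{6}\cdot\frac{1-\alpha}{\alpha}$. For the mixture rule, $\Lambda\ge\frac{1-\alpha}\alpha$, and $\alpha\Lambda\to\pi^2/6$ as $\alpha\to0$.*

**Definition 2 (Paths).** A *path* is a sequence of policies $\pi_0,\pi_1,\dots$ such that $(\pi_{t-1}(s),\pi_t(s))$ is allowed for all $s$ and $t$. It is *monotone* if $v^{\pi_t}\ge v^{\pi_{t-1}}$ for all $t$. For a distribution $\mu$ on $\mathcal S$, it is *$\mu$-safe* if $\mu v^{\pi_t}\ge\mu v^{\pi_0}$ for all $t$.

Fix a step rule, $\gamma$ and $\epsilon$.

- $K_{\rm mon}$ is the least $k$ such that every MDP and every $\pi_0$ admit a monotone path with $\|v^*-v^{\pi_k}\|_\infty\le\epsilon\Delta$.
- $K_{\rm safe}$ is the least $k$ such that every MDP, $\pi_0$ and $\mu$ admit a $\mu$-safe path with $\mu(v^*-v^{\pi_k})\le\epsilon\Delta$.

Monotonicity constrains every state at every update. Safety only keeps one expected return above its initial level. In particular, $K_{\rm safe}\le K_{\rm mon}$.

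## 4 The Speed Limit of Monotonic Improvement

Small steps alone cost little. The straight path $\pi_k=(1-p_k)\pi_0+p_k\pi^*$ satisfies

$$v^*-v^{\pi_k}=(1-p_k)(I-\gamma P^{\pi_k})^{-1}(v^*-T^{\pi_0}v^*)\le\frac{(1-\alpha)^k}{1-\gamma}\,\Delta ,$$

so it needs about $\alpha^{-1}\log(H/\epsilon)$ updates at most. Our main result shows that forbidding losses makes the dependence on $H$ exponentially worse (see Appendix B).

**Theorem 2.** *Fix $a>0$. As $H\to\infty$, both $K_{\rm safe}$ and $K_{\rm mon}$ equal*

$$\left(1+O\!\left(\frac{\log\log H}{\log H}\right)\right)\frac{\Lambda H}{\log H}\,\log\frac1\epsilon ,$$

*uniformly over $\epsilon\in(0,1/2]$ and over step rules with $\alpha\Lambda\ge a$.*

The theorem covers every fixed step rule. It also covers all mixture rules with $\alpha\le1-a$, even when $\alpha$ vanishes as $H$ grows.

**Remark 1 (Comparison with $\kappa$-greedy updates).** For $\kappa\le\alpha$, the proof of [3, Theorem 1] shows that a soft $\kappa$-greedy update gains at least $\alpha(T_\kappa v^\pi-v^\pi)$. The resulting contraction coefficient $1-\alpha(1-\xi_\kappa)$ is best at $\kappa=\alpha$, where it guarantees about $\frac{1-\alpha}\alpha H\log(1/\epsilon)$ updates. By Lemma 1 and Theorem 2, unlimited lookahead improves this guarantee by a factor of order $\log H$, and by no more.

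The lower bound has the following non-asymptotic form.

**Theorem 3.** *Fix a step rule, $\gamma,\epsilon\in(0,1)$ and $b>1/(\alpha\Lambda)$. Let $n=\lceil\frac b{b+1}H\log\frac1\epsilon\rceil$. There are a deterministic MDP with $2n+1$ states, two actions and rewards in $[0,1]$, a policy $\pi_0$ with $\Delta=1/(1-\gamma)$, and a distribution $\mu$, such that every $\mu$-safe path with $\mu(v^*-v^{\pi_k})\le\epsilon\Delta$ has*

$$k\ \ge\ \frac{(n-1)\left(\Lambda-\frac1{\alpha b}\right)}{\log\big(4(1+b)(1+bH)\big)}-\frac1\alpha .$$

*Proof sketch.* The full proof is in Appendix C. We extend the tightrope of [3] to a *Rope Bridge*, with planks $s_n,\dots,s_1$ and a far bank $s_0$. Fix $\sigma\in(0,1)$ and let $c_i=(\gamma(1-\sigma))^{i-1}$.

- At $s_i$, the action *walk* pays $1$ and leads to $s_{i-1}$. The bank is absorbing and pays $1$ per step.
- At $s_i$, the action *quit* pays $1-c_i$ and leads to a separate absorbing state, which pays $1-c_i$ per step.

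Walking is optimal, and $\pi_0$ quits everywhere. Quitting later is slightly worse than quitting now. Therefore a plank can begin to walk only when the rest of the bridge is crossed with probability about $\sigma$.

Suppose $\beta$ new planks begin at each update. Those that began $j$ updates ago walk with probability at most $p_j$, so in the long run the crossing probability is at most $\prod_jp_j^\beta=e^{-\beta\Lambda}$. With $\sigma$ slightly below $1/H$, this forces $\beta\lesssim(\log H)/\Lambda$. About $H\log(1/\epsilon)$ planks must begin before the loss falls to $\epsilon\Delta$. ∎

## 5 Attaining the Limit with Cautious Soft Updates

Fix a target policy $\bar\pi$. For counters $m:\mathcal S\to\{0,1,\dots\}$ and a value function $v$, let

$$\pi[m](s)=(1-p_{m(s)})\,\pi_0(s)+p_{m(s)}\,\bar\pi(s),\qquad A(v)=\{s:T^{\bar\pi}v(s)\ge T^{\pi_0}v(s)\}.$$

> **Algorithm 1: Cautious Transition**
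>
> **initialize:** $\pi_0$, $\bar\pi$, $m_0\equiv0$
>
> **for** $t=1,2,\dots$
>
> 1. *Explicit variant:* $\hat v\leftarrow v^{\pi_{t-1}}$. *Implicit variant:* $\hat v\leftarrow\max_{B\subseteq\mathcal S}v^{\pi[m_{t-1}+\mathbf 1_B]}$.
> 2. $m_t\leftarrow m_{t-1}+\mathbf 1_{A(\hat v)}$ and $\pi_t\leftarrow\pi[m_t]$.

The explicit variant uses one policy evaluation per update. It moves toward the target where the target's advantage is nonnegative, which is the test of [3]. Unlike the operator of [3], it keeps the target fixed and leaves rejected states unchanged. State-dependent mixing of this kind also appears in Safe Policy Iteration [7].

The implicit variant applies the test to the value *after* the update. Its maximum is attained in all states simultaneously, because it is the optimal value of an MDP whose two actions at $s$ are to keep or to increase $m_{t-1}(s)$.

The following bound is proved in Appendix D.

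**Theorem 4.** *Let $\bar\Delta=\|(v^{\bar\pi}-v^{\pi_0})^+\|_\infty$. Let $b>1$ satisfy $M:=\log(e\alpha\Lambda H/b)>0$. Both variants of Algorithm 1 produce monotone paths, and for all $k$,*

$$v^{\bar\pi}-v^{\pi_k}\le\frac b{b-1}\,\gamma^{\beta k-1}\,\bar\Delta,\qquad
\beta=\begin{cases}M/\Lambda&\text{(implicit)},\\ M/(\Lambda+M)&\text{(explicit)}.\end{cases}$$

The difficulty is that a state may pass and fail the test many times. We handle this by following a trajectory of $\bar\pi$ together with a clock that runs backward through the updates. Each state has a total budget $\Lambda$ for moving the clock, however its successful tests are spread out.

For example, take the mixture rule with $\alpha=1/2$, $H=1000$, $\epsilon=0.01$ and $\bar\pi=\pi^*$. With $b=3$, the implicit variant needs fewer than $1000$ updates. The 1-step greedy guarantee is about $9200$, and that of Remark 1 is about $4600$.

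The target need not be optimal. If $\bar\pi$ is $\kappa$-greedy with respect to $v^{\pi_0}$, then $v^{\bar\pi}\ge T_\kappa v^{\pi_0}$. The bound then holds for $v^*-v^{\pi_k}$ after adding $\xi_\kappa\Delta$.

**Remark 2 (Explicit and implicit tests).** In the regime of Theorem 2, the explicit variant needs at most $(1+o(1))(\Lambda/\log H+1)H\log(1/\epsilon)$ updates. It therefore attains the optimal constant when $\alpha\log H\to0$.

A term of order $H\log(1/\epsilon)$ is unavoidable for explicit tests, by the mechanism of [4]. On the Rope Bridge, walking at $s_i$ is worse than quitting as long as $s_{i-1}$ always quits. A method that introduces an action only when its current advantage is nonnegative thus starts at most one plank per update. For $n>k$, its loss after $k$ updates is at least $(\gamma(1-\sigma))^k\Delta$, where $\sigma$ is arbitrarily small. At a fixed stepsize, the implicit variant is faster in the worst case than all such methods, by a factor of order $\log H$.

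## 6 Paths with Small Temporary Losses

The two requirements in Theorem 2 have the same cost, but they respond differently to a tolerance (see Appendix E).

**Theorem 5.** *Let $\eta\in(0,1]$.*

1. *For every step rule, MDP, $\pi_0$ and $\mu$, there is a path such that, for all $k$,*
$$\mu v^{\pi_k}\ge\mu v^{\pi_0}-\eta\Delta,\qquad \mu(v^*-v^{\pi_k})\le\frac{8(1-\alpha)^k}{\eta(1-\gamma)}\,\Delta .$$
2. *Consider the mixture rule, and suppose $G:=\min\{H,1/\eta\}\ge25$. There are an MDP and a policy $\pi_0$ such that every path with $v^{\pi_t}\ge v^{\pi_0}-\eta\Delta$ for all $t$ and $\|v^*-v^{\pi_k}\|_\infty\le\Delta/2$ has*
$$k\ge\frac{1-\alpha}{2\alpha}\cdot\frac{G/25-1}{\log G}-\frac1\alpha .$$

For the expected return, the lower bound thus depends on safety being essentially exact: a tolerance polynomially small in $H$ already permits a path of logarithmic length. For guarantees in every state, the order $H/(\alpha\log H)$ persists at tolerance $\eta=1/H$.

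## 7 Discussion and Future Work

The conflict between lookahead and soft monotone updates found in [3] is not specific to $\kappa$-greedy policies. In the worst case every safe path has length nearly linear in the horizon, so more planning cannot help. Lookahead still yields a logarithmic gain over the known guarantees, and a cautious update toward a fixed target collects all of it.

Several questions remain. We do not know whether soft $\kappa$-greedy updates with $\kappa=\alpha$ also achieve the logarithmic gain, since Remark 1 compares only guarantees. We have no upper bound matching Theorem 5(2) when $\eta\gg1/H$. Finally, our analysis assumes exact values and constrains the step in every state. Estimated advantages, and trust regions averaged over states, require further work.

## A Proof of Lemma 1

Matrices $W$ with equal rows show that every pair $(\rho,\rho)$ is allowed. Together with closedness, this makes $F$ well defined.

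*Part 1.* Apply to $(\mathrm{Ber}(x),\mathrm{Ber}(F(x)))$ the map that turns $0$ into $1$ with probability $z$. This gives

$$F(x+z(1-x))\ge F(x)+z(1-F(x)).$$

Hence $F$ is nondecreasing, and $x=0$ yields $1-F(z)\le(1-\alpha)(1-z)$. The map that turns $1$ into $0$ with probability $1-\theta$ gives $F(\theta x)\ge\theta F(x)$. Closedness gives $\lim_{x\downarrow0}F(x)\le F(0)$, so $F$ is continuous at $0$.

*Part 2.* For the first claim, apply the indicator of the action. For the second, apply the map $0\mapsto\rho$, $1\mapsto\bar\rho$ to $(\mathrm{Ber}(p_j),\mathrm{Ber}(p_{j+1}))$.

*Part 3.* Put $y=1-\alpha$. Part 1 gives $p_j\ge1-y^j$, so

$$\Lambda\le-\sum_{j\ge1}\log(1-y^j)=\sum_{m\ge1}\frac{y^m}{m(1-y^m)},$$

with equality for the mixture rule. The first term of the last series is $y/\alpha$. Since $1-y^m\ge\alpha my^{m-1}$, its $m$-th term is at most $y/(\alpha m^2)$. After multiplication by $\alpha$, that term tends to $1/m^2$ as $\alpha\to0$. Dominated convergence gives the limit. ∎

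## B Proof of Theorem 2

We apply Theorems 3 and 4 with $b=\log H$, which is permitted for large $H$. Write $o_H$ for any quantity that is $O(\log\log H/\log H)$ with a constant depending only on $a$. Recall that $a\le\alpha\Lambda\le\pi^2/6$ and $\log(1/\epsilon)\ge\log2$.

In Theorem 3, we have $n-1=(1+o_H)H\log(1/\epsilon)$ and $\Lambda-1/(\alpha b)=(1+o_H)\Lambda$. The denominator is $(1+o_H)\log H$, and the subtracted term $1/\alpha\le\Lambda/a$ is negligible. This gives the lower bound on $K_{\rm safe}$.

Theorem 4, for the implicit variant with $\bar\pi=\pi^*$, gives

$$K_{\rm mon}\le\left\lceil\frac\Lambda M\left(H\log\frac{b}{(b-1)\epsilon}+1\right)\right\rceil .$$

Here $M=(1+o_H)\log H$ and $\log\frac b{b-1}=o_H$. Rounding is negligible because $\Lambda\ge a$. Since $K_{\rm safe}\le K_{\rm mon}$, the theorem follows. ∎

## C Proof of Theorem 3

We first prove a counting lemma, which makes the speed estimate of the proof sketch rigorous.

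**Lemma 6.** *Let $\bar p_1,\bar p_2,\ldots\in(0,1]$ satisfy $1-\bar p_{j+1}\le(1-\alpha)(1-\bar p_j)$, and put $\lambda_j=\log(1/\bar p_j)$. Suppose integers $1=t_1\le\dots\le t_n$ satisfy $\sum_{j<i}\lambda_{t_i-t_j+1}\le L$ for all $i\le n$. Then, for every $B\ge0$,*

$$(n-1)\sum_{j\ge1}\min\{\lambda_j,B\}\le\left(t_n+\frac1\alpha\right)(L+B).$$

*Proof.* Convexity of $x\mapsto-\log(1-x)$ gives $\lambda_{j+1}\le(1-\alpha)\lambda_j$. Define

$$S_t=\sum_{j<n:\ t_j\le t}\lambda_{t-t_j+1},\qquad\text{so that}\qquad\sum_{t\ge1}S_t=(n-1)\sum_j\lambda_j<\infty .$$

If $t_i\le t<t_{i+1}$, the terms with $j<i$ sum to at most $L$. Hence $S_t\le L+B+(\lambda_{t-t_i+1}-B)^+$. If $t\ge t_n$, then $S_t\le(1-\alpha)^{t-t_n}L$. Summing over $t$,

$$(n-1)\sum_j\lambda_j\le(t_n-1)(L+B)+(n-1)\sum_j(\lambda_j-B)^++\frac L\alpha .$$

Rearranging proves the lemma. ∎

**Losses on the bridge.** Since $c_1=1$, we have $\Delta=1/(1-\gamma)$. For a policy $\pi$, let $x_i$ be its probability of walking at $s_i$, and let $X_i=x_1\cdots x_i$ with $X_0=1$. The normalized loss $\ell_i=(v^*-v^\pi)(s_i)/\Delta$ satisfies

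$$\ell_0=0,\qquad \ell_i=(1-x_i)c_i+x_i\gamma\ell_{i-1}.$$

In particular, $\ell_i=c_i$ under $\pi_0$. Because $\gamma c_{i-1}=c_i/(1-\sigma)\ge c_i$, induction gives $\ell_i\ge c_i(1-X_i)$. Substituting this bound for $\ell_{i-1}$ yields

$$\ell_i-c_i\ge x_ic_i\,\frac{\sigma-X_{i-1}}{1-\sigma}.$$

Call plank $i$ *closed* under $\pi$ if $X_{i-1}<\sigma/2$. Plank $1$ is never closed. If plank $i$ is closed, then so is every plank $j>i$, and

$$\ell_i-c_i\ge x_ic_i\sigma/2\ge0. \tag{1}$$

**Parameters.** Set $\sigma=1-\gamma^{1/b}$. The inequality $1-e^{-y}\ge y/(1+y)$ gives $1/\sigma\le1+bH$. The choice of $n$ gives $c_n=e^{-(n-1)(b+1)/(bH)}>\epsilon$.

Let $\mu$ be supported on the planks, with $\mu(s_i)$ proportional to $R^i$, and put $\omega=2/((R-1)\sigma c_n)$. By Lemma 1, we may take $R>1$ so large that

$$\omega\le1,\qquad F(\omega)\le2^{1/n}\alpha,\qquad \mu(s_n)c_n>\epsilon .$$

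**Closed planks barely move.** A policy on a $\mu$-safe path satisfies $\sum_j\mu(s_j)(\ell_j-c_j)\le0$. Suppose plank $i$ is closed. Use (1) for $j\ge i$, and use $\ell_j-c_j\ge-1$ for $j<i$. Then

$$\mu(s_i)x_ic_i\sigma/2\le\sum_{j<i}\mu(s_j)\le\frac{\mu(s_i)}{R-1},$$

so $x_i\le\omega$.

**Counting updates.** Take a $\mu$-safe path with $\mu(v^*-v^{\pi_k})\le\epsilon\Delta$. Under $\pi_k$ we have $\ell_n<c_n$. Hence $k\ge1$, and by (1) no plank is closed under $\pi_k$. Let $t_i$ be the first time $t\ge1$ at which plank $i$ is not closed. Then $1=t_1\le\dots\le t_n\le k$.

Write $x_i(t)$ for the walking probability under $\pi_t$. At time $t_i-1$, either the policy is $\pi_0$ or plank $i$ is closed. Thus $x_i(t_i)\le F(\omega)\le p_1/\theta$, where $\theta=2^{-1/n}$. By Lemma 1, $x\le p_j/\theta$ implies $F(x)\le F(\theta x)/\theta\le p_{j+1}/\theta$. Consequently $x_i(t)\le p_{t-t_i+1}/\theta$ for all $t\ge t_i$. Since plank $i$ is not closed at time $t_i$,

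$$\frac\sigma2\le\prod_{j<i}x_j(t_i)\le2\prod_{j<i}p_{t_i-t_j+1}.$$

Lemma 6 therefore applies with $\bar p_j=p_j$ and $L=\log(4/\sigma)$. We choose $B=\log(1+b)$.

From $p_j\ge1-e^{-\alpha j}$ we get $\lambda_j\le\log(1+\frac1{\alpha j})$, and hence $(\lambda_j-B)^+\le(\log\frac1{\alpha bj})^+$. It follows that

$$\sum_j\min\{\lambda_j,B\}\ge\Lambda-\int_0^{1/(\alpha b)}\log\frac1{\alpha bx}\,dx=\Lambda-\frac1{\alpha b}.$$

Finally, $L+B\le\log(4(1+b)(1+bH))$ and $t_n\le k$, which gives the theorem. ∎

## D Proof of Theorem 4

Write $v_t=v^{\pi_t}$ and $A_t=A(v_t)$. All steps of the algorithm are allowed, by Lemma 1. The case $k=0$ is immediate, so assume $k\ge1$.

### D.1 Monotonicity

Since $p_{j+1}\ge p_j$, increasing the counters exactly on $A(\hat v)$ is greedy with respect to $\hat v$ in the two-action MDP of Section 5.

In the explicit variant, this gives $T^{\pi_t}v_{t-1}\ge T^{\pi_{t-1}}v_{t-1}=v_{t-1}$. Hence $v_t\ge v_{t-1}$, and $m_t=m_{t-1}+\mathbf 1_{A_{t-1}}$.

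In the implicit variant, $\hat v$ is the optimal value of that MDP. Hence $v_t=\hat v\ge v_{t-1}$, and $m_t=m_{t-1}+\mathbf 1_{A_t}$.

### D.2 A Backward Clock

For $t\ge1$, define

$$u_t(s)=(1-p_{m_t(s)})\,\mathbf 1\{s\in A_t\},\qquad \tau_t(s)=\max\big(\{0\}\cup\{1\le j\le t:s\notin A_j\}\big).$$

The counter recursions have two consequences.

- **(P1)** If $t\ge2$ and $s\in A_{t-1}\cap A_t$, then $m_t(s)=m_{t-1}(s)+1$. Hence $u_t(s)\le(1-\alpha)u_{t-1}(s)$.
- **(P2)** Over the times $t\ge1$ with $s\in A_t$, the counters $m_t(s)$ are distinct, and in the implicit variant they are positive. Hence $u_t(s)=1$ for at most one $t$ in the explicit variant, and for none in the implicit variant. In both variants,
$$\sum_{t:\,u_t(s)<1}\log\frac1{1-u_t(s)}\le\Lambda .$$

Let $\ell_t=v^{\bar\pi}-v_t$ and $f_t=v^{\bar\pi}-T^{\pi_0}v_t$. Both are nonincreasing in $t$, and $f_0=\ell_0\le\bar\Delta$. For $t\ge1$, let $g_t=v^{\bar\pi}-T^{\bar\pi}v_t=\gamma P^{\bar\pi}\ell_t$, and set $g_0\equiv\bar\Delta$. For $t\ge1$, the Bellman equation of $\pi_t$ reads

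$$\ell_t(s)=(1-p_{m_t(s)})f_t(s)+p_{m_t(s)}g_t(s).$$

If $s\notin A_t$, then $f_t(s)<g_t(s)$, so $\ell_t(s)\le g_t(s)$. If $s\in A_t$ and $\tau=\tau_t(s)$, then $f_t(s)\le f_\tau(s)\le g_\tau(s)$, because either $\tau=0$ or $s\notin A_\tau$. In both cases,

$$\ell_t(s)\le(1-u_t(s))\,g_t(s)+u_t(s)\,g_{\tau_t(s)}(s). \tag{2}$$

Let $Z_1=s,Z_2,\dots$ be a trajectory of $P^{\bar\pi}$. A clock starts at $k$ and reads these states in order. When it shows $t\ge1$ and reads $z$, it jumps to $\tau_t(z)$ with probability $u_t(z)$, using fresh randomness. Otherwise it stays at $t$. Let $N$ be the number of states read when the clock reaches $0$, with $N=\infty$ if it never does.

Applying (2) repeatedly, $n$ times, gives $\ell_k(s)\le\bar\Delta\,\mathbb E[\gamma^{N-1}\mathbf 1\{N\le n\}]+\gamma^n\bar\Delta$. Therefore

$$\ell_k(s)\le\bar\Delta\,\mathbb E[\gamma^{N-1}]. \tag{3}$$

The clock does not affect the trajectory, so we may condition on the trajectory.

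**Lemma 7.** *Fix states $z_1,\dots,z_n$, and let $w_t=\prod_{i=1}^n(1-u_t(z_i))$. A clock started at $k\ge0$ reaches $0$ while reading these states with probability at most $\prod_{t=1}^k(1-\alpha w_t)$.*

*Proof.* We use induction on $n$. The cases $n=0$ and $k=0$ are immediate. Write $u_t=u_t(z_1)$ and $\tau=\tau_k(z_1)$. Let $a_t=\alpha\prod_{i=2}^n(1-u_t(z_i))$, so that $0\le a_t\le\alpha$ and $\alpha w_t=a_t(1-u_t)$. By the induction hypothesis, the probability is at most

$$R_k\prod_{t=1}^{\tau}(1-a_t),\qquad\text{where}\quad R_t=u_t+(1-u_t)\Pi_t,\quad \Pi_t=\prod_{j=\tau+1}^t(1-a_j).$$

Since $1-a_t\le1-\alpha w_t$, it suffices to show that $R_k\le\prod_{t=\tau+1}^k(1-\alpha w_t)$.

If $\tau=k$, both sides equal $1$. Otherwise $R_{\tau+1}=1-\alpha w_{\tau+1}$, and it remains to prove $R_t\le R_{t-1}(1-\alpha w_t)$ for $\tau+2\le t\le k$. Written out, this is

$$u_t+(1-u_t)(1-a_t)\Pi_{t-1}\le\big(u_{t-1}+(1-u_{t-1})\Pi_{t-1}\big)\big(1-a_t(1-u_t)\big).$$

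Both sides are affine in $\Pi_{t-1}\in[0,1]$, and they agree at $\Pi_{t-1}=1$. At $\Pi_{t-1}=0$, the inequality follows from $a_t\le\alpha$ and (P1), which applies because $z_1\in A_{t-1}\cap A_t$. ∎

### D.3 The Rate

Put $\theta=b/(\Lambda H)$. For $w>0$, the inequality $y\ge1+\log y$ at $y=\alpha w/\theta$ gives

$$\alpha w\ge\theta(M+\log w).$$

By (P2), the sum of $\log w_t$ over the indices with $w_t>0$ is at least $-n\Lambda$. In the implicit variant all $k$ indices have $w_t>0$, so

$$\alpha\sum_{t=1}^kw_t\ge\theta(kM-n\Lambda)=\frac bH(\beta k-n).$$

In the explicit variant at least $k-n$ indices do. Thus, for $n\le\beta k$,

$$\alpha\sum_{t=1}^kw_t\ge\theta\big((k-n)M-n\Lambda\big)=\theta(\Lambda+M)(\beta k-n)\ge\frac bH(\beta k-n).$$

By Lemma 7 and $\gamma=e^{-1/H}$, both variants satisfy $\mathbb P(N\le n)\le\gamma^{b(\beta k-n)}$. This bound is trivial for $n>\beta k$, and it extends to real $n$ by rounding down.

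Hence $Y=\gamma^{N-\beta k}$ satisfies $\mathbb P(Y\ge y)\le y^{-b}$ for $y\ge1$. It follows that

$$\mathbb EY\le1+\int_1^\infty y^{-b}\,dy=\frac b{b-1}.$$

Substituting into (3) proves the theorem. ∎

## E Proof of Theorem 5

*Part 1.* We interpolate occupancy measures as in [11], after perturbing the initial distribution. Let

$$\nu=(1-\sqrt\gamma)\,\mu(I-\sqrt\gamma P^{\pi^*})^{-1},\qquad \mu'=\mu+\eta\nu .$$

Then $\nu$ is a distribution. Define $d_0=\mu'(I-\gamma P^{\pi_0})^{-1}$ and $d_*=\mu'(I-\gamma P^{\pi^*})^{-1}$.

We have $\mu(I-\gamma P^{\pi^*})^{-1}\le\nu/(1-\sqrt\gamma)$ and $\gamma\nu P^{\pi^*}\le\sqrt\gamma\,\nu$. Since also $d_0\ge\eta\nu$,

$$d_*\le\frac{1+\eta}{1-\sqrt\gamma}\,\nu\le Cd_0,\qquad C=\frac4{\eta(1-\gamma)} .$$

Let $h(s)=d_*(s)/d_0(s)\in[0,C]$, with $0/0=0$. Define $z_t$ by $1+Cz_t=(1-\alpha)^{-t}$, and set

$$\pi_t(s)=\frac{\pi_0(s)+z_th(s)\pi^*(s)}{1+z_th(s)} .$$

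Update $t$ multiplies the weight on $\pi_0(s)$ by $\frac{1+z_{t-1}h(s)}{1+z_th(s)}\in[1-\alpha,1]$. It is therefore an $\alpha$-mixture step toward some distribution, and is allowed by Lemma 1(2) with $j=0$.

The measure $d_t=(d_0+z_td_*)/(1+z_t)$ satisfies

$$d_t(s)\pi_t(s)=\frac{d_0(s)\pi_0(s)+z_td_*(s)\pi^*(s)}{1+z_t}.$$

Hence $d_t=\mu'+\gamma d_tP^{\pi_t}$, and

$$\mu'v^{\pi_t}=d_tr^{\pi_t}=\frac{\mu'v^{\pi_0}+z_t\,\mu'v^*}{1+z_t}\ge\mu'v^{\pi_0}.$$

This gives $\mu(v^{\pi_t}-v^{\pi_0})\ge-\eta\,\nu(v^{\pi_t}-v^{\pi_0})\ge-\eta\Delta$. Since $C\ge1$, it also gives

$$\mu(v^*-v^{\pi_t})\le\mu'(v^*-v^{\pi_t})\le\frac{2\Delta}{1+z_t}\le2C(1-\alpha)^t\Delta .$$

*Part 2.* Take the Rope Bridge with $\sigma=8/G$ and $n=\lceil G/25\rceil$, and use the notation of Appendix C. Since $\sigma\le1/2$ and $H\ge G$, we have $\gamma(1-\sigma)\ge e^{-1/G-2\sigma}=e^{-17/G}$. Hence $c_n>e^{-17/25}>1/2$.

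On a path as in the statement, (1) shows that a closed plank satisfies $2x_i/G\le\ell_i-c_i\le\eta\le1/G$, so $x_i\le1/2$. Under $\pi_k$ we have $\ell_n\le1/2<c_n$. The times $1=t_1\le\dots\le t_n\le k$ are therefore defined as in Appendix C.

For $t\ge t_i$, the mixture rule gives $x_i(t)\le\bar p_{t-t_i+1}$, where $\bar p_j=1-\frac12(1-\alpha)^j$. Lemma 6 applies with $L=\log(2/\sigma)$ and $B=\log2$. Here $L+B\le\log G$ and $\frac12(1-\alpha)^j\le\lambda_j\le B$. We obtain

$$\left(\frac G{25}-1\right)\frac{1-\alpha}{2\alpha}\le\left(k+\frac1\alpha\right)\log G,$$

which is the stated bound. ∎
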